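# Adaptive Gradient Methods with Sharp Logarithmic Regret Bounds for an Unknown Curvature Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

SC-Adagrad has logarithmic regret on strongly convex losses, but it exploits only diagonal curvature, and its stepsize requires both this curvature and a gradient bound. We consider losses on $\mathbb R^d$ that are strongly convex with respect to an arbitrary unknown matrix $M\succ0$, with $\|g_t\|^2_{M^{-1}}\le\Gamma$ for an unknown $\Gamma$. Existing bounds multiply $\Gamma\log T$ by the dimension or by a condition number. We give a method with one gradient and one weighted projection per round whose regret is at most
$$\frac{\Gamma}{4}\big(\log T+d\log\log T\big)+O(1).$$
The leading term, including its constant, is that of gradient descent preconditioned with the true $M$. A lower bound shows that $\frac{d\Gamma}{4}\log\log T$ is the exact asymptotic price of competing with the data-dependent guarantee of that method. For diagonal curvature, a second method with linear memory determines the minimax regret up to a term that is bounded in $T$.

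## 1. Introduction

Adaptive gradient methods such as Adagrad (Duchi et al., 2011) learn a preconditioner from the observed gradients. For strongly convex losses, where logarithmic regret is possible (Hazan et al., 2007), Mukkamala and Hein (2017) proved data-dependent bounds for SC-Adagrad and SC-RMSProp. Wang et al. (2020) extended these to a variant of Adam. All three methods are diagonal and must be tuned to the curvature.

Universal methods remove the tuning. They include MetaGrad (van Erven et al., 2021), Maler (Wang et al., 2019) and USC (Zhang et al., 2022). Recently, Asgari (2026) and Yang et al. (2027) dispensed with the ensemble of experts that these methods maintain. The latter obtain $O(\sqrt T)$, $O(d\log T)$ and $O(\log T)$ regret for convex, exp-concave and strongly convex losses without knowing any parameter.

These results give two kinds of bounds when the curvature is a matrix $M$ and $\|g_t\|^2_{M^{-1}}\le\Gamma$. Using only the smallest eigenvalue of $M$ gives a coefficient of $\log T$ that can exceed $\Gamma$ by the condition number. Using $\langle g_t,x\rangle^2\le\Gamma\|x\|_M^2$ in a MetaGrad-type bound gives a coefficient of order at least $d\Gamma$. A learner who knows $M$ has the coefficient $\Gamma/4$.

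This paper closes the gap and identifies the remaining cost of adaptation. First, we propose SC-Full, which attains the coefficient $\Gamma/4$ for all $M$ simultaneously. Its regret exceeds the data-dependent bound of the informed learner by at most $\frac{d\Gamma}4\log\log T+O(1)$. Second, we propose SC-Block, which needs $O(d)$ memory. For $M=\operatorname{diag}(\mu)$ and $|g_{t,i}|\le G_i$, the setting of SC-Adagrad, its regret is at most
$$\sum_{i=1}^d\frac{G_i^2}{4\mu_i}\big(\log T+\log\log T\big)+O(1).$$
Third, we prove that both $\log\log T$ terms are necessary, with these constants, even if all eigenvalues are known to lie in an arbitrarily short interval. To our knowledge, neither the full-matrix guarantee nor such a lower bound was available before. Throughout, $O(1)$ may depend on the problem, including $d$, but not on $T$. In the upper bounds it is explicit.

## 2. Problem Statement

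We collect three tools, fix the setting, and recall the bounds to be compared with ours.

### 2.1 Notation and Technical Statements

For $A\succ0$, let $\|x\|_A^2=\langle x,Ax\rangle$, let $|A|$ be the determinant, and let $P_C^A$ be the projection onto $C$ in the norm $\|\cdot\|_A$. Norms without a subscript are Euclidean. For $B\succ0$ and any square matrix $\tilde K$, define
$$\operatorname{Sym}_B(\tilde K)=B^{-1/2}(NN^\top)^{1/2}B^{-1/2},\qquad N=B^{1/2}\tilde KB^{1/2}.$$

**Lemma 2.1.** *The matrix $K=\operatorname{Sym}_B(\tilde K)$ is symmetric positive semi-definite, and*
$$KBK=\tilde KB\tilde K^\top,\qquad \operatorname{tr}(KB)\ge\operatorname{tr}(\tilde KB).$$

**Proof.** The first claim is clear from the definition. Next, $KBK=B^{-1/2}NN^\top B^{-1/2}=\tilde KB\tilde K^\top$. Finally, $\operatorname{tr}(KB)$ is the sum of the singular values of $N$, which is at least $\operatorname{tr}N=\operatorname{tr}(\tilde KB)$. ∎

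**Lemma 2.2.** *Let $M\succ0$, $V\succeq B\succ0$, $\Gamma,\delta>0$ and $0<\epsilon\le1$. Then*
$$\frac{(1+\epsilon)\Gamma}4\log\Big|\frac B\delta\Big|-\frac{\epsilon}{1+\epsilon}\operatorname{tr}(MV)\le\frac{(1+\epsilon)\Gamma}4\log\Big|I+\frac{\Gamma}{\epsilon\delta}M^{-1}\Big|.$$

**Proof.** Put $N=\epsilon M/\Gamma$. Since $(1+\epsilon)^2\le4$ and $NB$ has positive eigenvalues,
$$\frac{\epsilon}{1+\epsilon}\operatorname{tr}(MV)\ge\frac{(1+\epsilon)\Gamma}4\operatorname{tr}(NB)\ge\frac{(1+\epsilon)\Gamma}4\log|NB|.$$
It remains to use $|B/\delta|/|NB|=|(\delta N)^{-1}|\le|I+(\delta N)^{-1}|$. ∎

**Lemma 2.3** (Brascamp and Lieb, 1976, Theorem 5.1). *Let $Y$ have density proportional to $F(y)e^{-\langle y,Jy\rangle/2}$, where $F\ge0$ is log-concave and $J\succ0$. Let $Z\sim\mathcal N(0,J^{-1})$. For all vectors $v$ and all $p\ge1$,*
$$\mathbb E|\langle v,Y-\mathbb EY\rangle|^p\le\mathbb E|\langle v,Z\rangle|^p.$$

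### 2.2 Problem Statement

Let $C\subset\mathbb R^d$ be nonempty, compact and convex. In round $t$ the learner plays $\theta_t\in C$. The adversary then chooses $f_t$, and the learner observes one subgradient $g_t\in\partial f_t(\theta_t)$. The regret is
$$R(T)=\sup_{u\in C}\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u)\big).$$

**Definition 2.1.** For $M\succ0$, a function $f$ is *$M$-strongly convex* if
$$f(y)\ge f(x)+\langle g,y-x\rangle+\|y-x\|_M^2\qquad\text{for all }x,y\in C,\ g\in\partial f(x).$$

For $M=\operatorname{diag}(\mu)$ this is the component-wise notion of Mukkamala and Hein, with the same normalization. Our assumptions are:

- **A1:** All $f_t$ are $M$-strongly convex.
- **A2:** $\|g_t\|^2_{M^{-1}}\le\Gamma$ for all $t\le T$, where $\Gamma>0$.

The algorithms are given none of $M$, $\Gamma$ and $T$.

### 2.3 Methods for known curvature

With constant damping, the main result on SC-Adagrad reads as follows. Its authors credit an earlier version of this case to Duchi, Hazan and Singer.

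**Theorem 2.1** (Mukkamala and Hein, 2017, Theorem 3.1). *Let A1 hold with $M=\operatorname{diag}(\mu)$, let $\|g_t\|_\infty\le G_\infty$, and let $C$ have $\ell_\infty$-diameter at most $D_\infty$. SC-Adagrad with damping $\delta$ and stepsize $\alpha\ge G_\infty^2/(2\min_i\mu_i)$ satisfies*
$$R(T)\le\frac{D_\infty^2d\delta}{2\alpha}+\frac\alpha2\sum_{i=1}^d\log\Big(1+\frac1\delta\sum_{t=1}^Tg_{t,i}^2\Big).$$

A learner who knows $M$ can instead use the update $\theta_{t+1}=P_C^M(\theta_t-\frac1{2t}M^{-1}g_t)$, which is the method of Hazan et al. (2007) in the norm $\|\cdot\|_M$. Non-expansiveness of the projection gives
$$\langle g_t,\theta_t-u\rangle\le t\|\theta_t-u\|_M^2-t\|\theta_{t+1}-u\|_M^2+\frac{\|g_t\|^2_{M^{-1}}}{4t}.$$
Subtracting $\|\theta_t-u\|^2_M$ and summing yields
$$R(T)\le\frac14L_T(M),\qquad L_T(M):=\sum_{t=1}^T\frac{\|g_t\|^2_{M^{-1}}}t\le\Gamma(1+\log T).\tag{1}$$
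The constant $\frac14$ is optimal (Abernethy et al., 2008). We take (1) as our benchmark.

## 3. Full-matrix adaptation (SC-Full)

The gradient of a quadratic with curvature $M$ is an affine map with slope $2M$. This suggests fitting an affine model to the pairs $(\theta_t,g_t)$ and playing its zero. Two obstacles arise: the zero may lie outside $C$, and the fitted slope need not be symmetric or positive. SC-Full removes both by operations that cost nothing in the regret bound. The analysis does not assume that the model fits the data.

Fix $\delta>0$. Put $\bar\theta_t=\frac1t\sum_{s\le t}\theta_s$, $z_t=(1,\theta_t)$, $\bar z_t=(1,\bar\theta_t)$, and
$$V_t(u)=\delta I+\sum_{s\le t}(\theta_s-u)(\theta_s-u)^\top,\qquad B_t=V_t(\bar\theta_t),$$
$$A_t=\operatorname{diag}(0,\delta I)+\sum_{s\le t}z_sz_s^\top=t\,\bar z_t\bar z_t^\top+\operatorname{diag}(0,B_t).$$
Then $V_t(u)=B_t+t(u-\bar\theta_t)(u-\bar\theta_t)^\top\succeq B_t$. For $t\ge1$, the Schur complement shows that $A_t\succ0$ and $|A_t|=t|B_t|$.

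We store an affine map $\theta\mapsto w+K\theta$ as $W=[w,\,K]\in\mathbb R^{d\times(d+1)}$ and call $K$ its slope. Two such maps satisfy
$$WA_t\hat W^\top=t\,(W\bar z_t)(\hat W\bar z_t)^\top+KB_t\hat K^\top.\tag{2}$$

> **Algorithm 1: SC-Full**
>
> **Input:** $\theta_1\in C$, $\delta>0$. For $t=1,2,\dots$:
>
> 1. Observe $g_t$ and update $\bar\theta_t,B_t,A_t$.
> 2. *Correction.* If $t=1$, set $W_t'=0$. Otherwise set $p_t=W_{t-1}z_t$, $q_t=z_t^\top A_{t-1}^{-1}z_t$ and $W_t'=W_{t-1}-q_t^{-1}p_tz_t^\top A_{t-1}^{-1}$.
> 3. *Regression.* Set $\tilde W_t=W_t'+g_tz_t^\top A_t^{-1}$, and let $\tilde K_t$ be its slope.
> 4. *Symmetrization.* Set $m_t=\tilde W_t\bar z_t$, $K_t=\operatorname{Sym}_{B_t}(\tilde K_t)$ and $W_t=[m_t-K_t\bar\theta_t,\ K_t]$.
> 5. Choose $\theta_{t+1}\in\arg\min_{\theta\in C}\ \langle m_t,\theta\rangle+\frac12\langle\theta-\bar\theta_t,K_t(\theta-\bar\theta_t)\rangle$.

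Step 5 minimizes a convex quadratic. When $K_t$ is invertible, it is the weighted projection $P_C^{K_t}(\bar\theta_t-K_t^{-1}m_t)$. The other steps need $O(d^2)$ memory and a constant number of matrix products, inverses and square roots, as in full-matrix Adagrad.

**Note.** Several ingredients have a history. Playing the zero of a fitted line is the rule of Anderson and Taylor (1976). For scalar stochastic models, Lai and Robbins (1979) showed that an unknown slope need not change the leading logarithmic cost. The quadratic potential below is that of online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001). Choosing the action so that a cross term vanishes is the principle behind Blackwell approachability (see Abernethy et al., 2011).

Closest to our work, Asgari (2026) and Yang et al. (2027) use homogeneous coordinates to learn a scalar learning rate. Asgari also separates the count of the iterates from their scatter by a Schur complement. Here the scalar is replaced by a matrix, and Steps 2 and 4 make this possible on a constrained domain.

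### 3.1 Analysis

Let $\tau_t=z_t^\top A_t^{-1}z_t$. The first lemma makes no assumption on the vectors $g_t$.

**Lemma 3.1.** *For every $T\ge1$, $u\in C$ and $Q\succ0$, SC-Full satisfies*
$$\sum_{t=1}^T\langle g_t,\theta_t-u\rangle\le\operatorname{tr}\big(QV_T(u)\big)+\frac14\sum_{t=1}^T\tau_t\|g_t\|^2_{Q^{-1}}.$$

**Proof.** Let $U=[-u,\,I]$, so that $Uz_t=\theta_t-u$ and $UA_tU^\top=V_t(u)$. We prove by induction that
$$\sum_{s\le t}\langle g_s,\theta_s-u\rangle\le\operatorname{tr}(W_tA_tU^\top),\qquad W_tA_tW_t^\top\preceq\sum_{s\le t}\tau_sg_sg_s^\top.\tag{3}$$
Since $W_t\bar z_t=\tilde W_t\bar z_t$, identity (2) and Lemma 2.1 give
$$\operatorname{tr}(W_tA_tU^\top)\ge\operatorname{tr}(\tilde W_tA_tU^\top),\qquad W_tA_tW_t^\top=\tilde W_tA_t\tilde W_t^\top.$$
It therefore suffices to establish (3) with $\tilde W_t$ in place of $W_t$. For $t=1$ we have $\tilde W_1=g_1z_1^\top A_1^{-1}$, and both relations are equalities.

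Let $t\ge2$. Step 2 ensures $W_t'z_t=0$, and hence
$$W_t'A_t=W_t'A_{t-1}=W_{t-1}A_{t-1}-q_t^{-1}p_tz_t^\top.$$
Consequently,
$$\operatorname{tr}(\tilde W_tA_tU^\top)=\operatorname{tr}(W_{t-1}A_{t-1}U^\top)+\langle g_t,\theta_t-u\rangle+q_t^{-1}\langle p_t,u-\theta_t\rangle.$$
The vector $p_t=m_{t-1}+K_{t-1}(\theta_t-\bar\theta_{t-1})$ is the gradient at $\theta_t$ of the quadratic that $\theta_t$ minimizes over $C$. Thus $\langle p_t,u-\theta_t\rangle\ge0$. As $q_t>0$, the first relation follows.

For the second relation, the cross terms vanish because $W_t'z_t=0$. This gives
$$\begin{aligned}\tilde W_tA_t\tilde W_t^\top&=W_t'A_{t-1}W_t'^\top+\tau_tg_tg_t^\top\\&=W_{t-1}A_{t-1}W_{t-1}^\top-q_t^{-1}p_tp_t^\top+\tau_tg_tg_t^\top,\end{aligned}$$
which completes the induction.

Finally, the squared Frobenius norm of $(\frac12Q^{-1/2}W_T-Q^{1/2}U)A_T^{1/2}$ is nonnegative. Expanding it yields
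$$\operatorname{tr}(W_TA_TU^\top)\le\operatorname{tr}(QV_T(u))+\tfrac14\operatorname{tr}(Q^{-1}W_TA_TW_T^\top).$$
Together with (3), this proves the lemma. ∎

**Lemma 3.2.** *Under A2,*
$$\sum_{t=1}^T\tau_t\|g_t\|^2_{M^{-1}}\le L_T(M)+\Gamma\log|B_T/\delta|.$$

**Proof.** The first column of $A_1$ is $z_1$, so $\tau_1=1$. Also $B_1=\delta I$. For $t\ge2$ we have $B_t\succeq V_{t-1}(\bar\theta_t)\succeq B_{t-1}$, so $r_t=|B_{t-1}|/|B_t|$ lies in $(0,1]$. The matrix determinant lemma gives
$$1-\tau_t=\frac{|A_{t-1}|}{|A_t|}=\Big(1-\frac1t\Big)r_t.$$
Hence $\tau_t=r_t/t+1-r_t\le1/t+\log(1/r_t)$. Multiply by $\|g_t\|^2_{M^{-1}}$, apply A2 to the logarithmic term, and sum. ∎

Bounding $\log|B_T/\delta|$ through the diameter of $C$ would give the familiar $d\log T$. However, $B_T$ can be large only if the iterates are spread out, and then strong convexity supplies a large negative term. A small fraction of that term controls the determinant.

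**Theorem 3.1.** *Let A1 and A2 hold. For all $T\ge1$ and all $\epsilon\in(0,1]$ simultaneously, the regret of SC-Full satisfies*
$$R(T)\le\delta\operatorname{tr}M+\frac{1+\epsilon}4\left(L_T(M)+\Gamma\log\Big|I+\frac{\Gamma}{\epsilon\delta}M^{-1}\Big|\right).$$

**Proof.** Fix $u\in C$ and write $V=V_T(u)$. By A1,
$$\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,\theta_t-u\rangle-\operatorname{tr}(MV)+\delta\operatorname{tr}M.$$
Apply Lemma 3.1 with $Q=M/(1+\epsilon)$, and then Lemma 3.2. The right-hand side is at most
$$\delta\operatorname{tr}M+\frac{1+\epsilon}4L_T(M)+\frac{(1+\epsilon)\Gamma}4\log\Big|\frac{B_T}\delta\Big|-\frac\epsilon{1+\epsilon}\operatorname{tr}(MV).$$
Since $V\succeq B_T$, Lemma 2.2 finishes the proof. ∎

For fixed $\epsilon$, only $L_T(M)$ depends on $T$. The diameter of $C$ does not appear.

As an example, let $d\ge2$, $v=d^{-1/2}(1,\dots,1)$ and $M=I-(1-\frac1d)vv^\top$. Let the gradients range over the ellipsoid $\|g\|_{M^{-1}}\le1$. The smallest eigenvalue of $M$ is $1/d$, so both kinds of universal bounds from the introduction are of order at least $d\log T$. Theorem 2.1 requires $\alpha$ of order at least $d$ and gives $d^2\log T$ in the worst case. Theorem 3.1 with $\delta=\epsilon=1$ gives
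$$R(T)\le2d+\tfrac12\log T\qquad\text{for every }T\ge1.$$

Because $\epsilon$ occurs only in the analysis, it may depend on $T$.

**Corollary 3.1.** *Under A1 and A2, SC-Full satisfies, for all $T\ge1$,*
$$R(T)\le\frac14L_T(M)+\frac{d\Gamma}4\log(1+\log T)+c_0,$$
*where $c_0=\delta\operatorname{tr}M+\frac{(d+1)\Gamma}4+\frac\Gamma2\log\big|I+\frac\Gamma\delta M^{-1}\big|$.*

**Proof.** Put $\ell=1+\log T$ and $\epsilon=1/\ell$. In Theorem 3.1, use $\epsilon L_T(M)\le\Gamma$, $\epsilon\log\ell\le1$, and $\log|I+\ell X|\le d\log\ell+\log|I+X|$ for $X\succeq0$. ∎

## 4. Adaptation with linear memory (SC-Block)

Suppose that the coordinates are partitioned into known blocks, and that $M$ is block diagonal and equals an unknown multiple $\mu_jI$ of the identity on block $j$. Blocks of size one give the setting of SC-Adagrad. A single block gives ordinary strong convexity. The set $C$ need not be a product over the blocks.

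A subscript $j$ denotes restriction to block $j$. Define
$$v_{t,j}(x)=\delta+\sum_{s\le t}\|\theta_{s,j}-x\|^2,\qquad \beta_{t,j}=v_{t,j}(\bar\theta_{t,j}).$$
Then $v_{t,j}(x)=\beta_{t,j}+t\|x-\bar\theta_{t,j}\|^2$, so the following method stores $O(d)$ numbers.

> **Algorithm 2: SC-Block**
>
> **Input:** $\theta_1\in C$, $\delta>0$, $h_{0,j}=0$. For $t=1,2,\dots$:
>
> 1. Observe $g_t$ and update $\bar\theta_t$ and all $\beta_{t,j}$.
> 2. Set $h_{t,j}=h_{t-1,j}+\|g_{t,j}\|^2/t+\langle g_{t,j},\theta_{t,j}-\bar\theta_{t,j}\rangle^2/\beta_{t,j}$.
> 3. With $\psi_{t,j}(x)=\sqrt{h_{t,j}v_{t,j}(x)}$, choose $\theta_{t+1}\in\arg\min_{u\in C}\ \big\langle\sum_{s\le t}g_s,u\big\rangle+\sum_j\psi_{t,j}(u_j)$.

The objective in Step 3 is smooth and convex. For a box with blocks of size one, it splits into $d$ scalar problems. The analysis rests on one inequality per block, where we set $\psi_{0,j}=0$.

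**Lemma 4.1.** *Fix a block and omit its index. For all $t\ge1$ and all $x$,*
$$\psi_{t-1}(\theta_t)+\langle\nabla\psi_{t-1}(\theta_t),x-\theta_t\rangle+\langle g_t,\theta_t-x\rangle\le\psi_t(x).$$

**Proof.** Let $X(x)=(\sqrt\delta,\theta_1-x,\dots,\theta_t-x)$. Then $\|X(x)\|^2=v_t(x)$ and $\|X(\theta_t)\|^2=v_{t-1}(\theta_t)$. Moreover,
$$\langle X(\theta_t),X(x)\rangle=v_{t-1}(\theta_t)+\tfrac12\langle\nabla v_{t-1}(\theta_t),x-\theta_t\rangle.$$
The left-hand side of the lemma therefore equals $\langle Y+Z,X(x)\rangle$, where
$$Y=\sqrt{h_{t-1}}\,\frac{X(\theta_t)}{\|X(\theta_t)\|},\qquad Z=(0,\dots,0,g_t).$$
Every $X(x)$, and hence also $Y$, lies in the orthogonal sum of the line through $X(\bar\theta_t)$ and the space of vectors $(0,y,\dots,y)$. Let $\Pi$ be the orthogonal projection onto this sum. Then
$$\|\Pi Z\|^2=\frac{\|g_t\|^2}t+\frac{\langle g_t,\theta_t-\bar\theta_t\rangle^2}{\beta_t}=h_t-h_{t-1}.$$
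The last component of $X(\theta_t)$ is zero, so $\langle Y,\Pi Z\rangle=\langle Y,Z\rangle=0$ and $\|Y+\Pi Z\|^2=h_t$. By Cauchy–Schwarz,
$$\langle Y+Z,X(x)\rangle=\langle Y+\Pi Z,X(x)\rangle\le\sqrt{h_tv_t(x)}.\qquad∎$$

**Theorem 4.1.** *Let A1 hold with $M$ as above, and let $\|g_{t,j}\|\le G_j$ for $t\le T$, where $G_j>0$. Put $\ell_j=1+\log\big(1+G_j^{-2}\sum_{t\le T}\|g_{t,j}\|^2\big)$. Then SC-Block satisfies*
$$R(T)\le\frac14L_T(M)+\sum_j\left[\frac{G_j^2}{4\mu_j}\Big(\log\ell_j+2+2\log\Big(1+\frac{G_j^2}{\delta\mu_j^2}\Big)\Big)+\delta\mu_j\right].$$
*Moreover, $L_T(M)\le\sum_jG_j^2\ell_j/\mu_j$.*

**Proof.** Let $F_t(u)=\sum_j\psi_{t,j}(u_j)-\sum_{s\le t}\langle g_s,\theta_s-u\rangle$, so that $F_0=0$ and $\theta_t$ minimizes $F_{t-1}$ over $C$. Summing Lemma 4.1 over the blocks gives, for $u\in C$,
$$F_t(u)\ge F_{t-1}(\theta_t)+\langle\nabla F_{t-1}(\theta_t),u-\theta_t\rangle\ge F_{t-1}(\theta_t).$$
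By induction, $F_T\ge0$ on $C$. Together with A1, this bounds the regret against $u$ by
$$\sum_j\Big(\sqrt{h_{T,j}v_{T,j}(u_j)}-\mu_jv_{T,j}(u_j)+\delta\mu_j\Big).\tag{4}$$

Fix a block, omit its index, and put $\Lambda=\sum_t\|g_t\|^2/t$. The numbers $\|g_t\|^2/G^2$ lie in $[0,1]$. For a given value of their sum, $\Lambda$ is largest when their mass sits in the earliest rounds. Hence $\Lambda\le G^2\ell$, which proves the last claim.

With $\beta_0=\delta$, we have $\beta_t\ge\beta_{t-1}+\|\theta_t-\bar\theta_t\|^2$. Therefore
$$h_T\le\Lambda+G^2\sum_t\Big(1-\frac{\beta_{t-1}}{\beta_t}\Big)\le\Lambda+G^2\log\frac{\beta_T}\delta.$$
Now use $\sqrt{hv}\le\frac{\mu v}{1+\epsilon}+\frac{(1+\epsilon)h}{4\mu}$ and the scalar case of Lemma 2.2 with $\Gamma=G^2/\mu$. The contribution of the block to (4) is at most
$$\delta\mu+\frac{1+\epsilon}{4\mu}\Big(\Lambda+G^2\log\Big(1+\frac{G^2}{\epsilon\delta\mu^2}\Big)\Big).$$
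Take $\epsilon=1/\ell$ and simplify as in Corollary 3.1. ∎

In Theorem 2.1, every coordinate pays at least $G_\infty^2/(4\min_i\mu_i)$ times its data-dependent logarithm. Here coordinate $i$ pays $G_i^2/(4\mu_i)$ to leading order, and neither quantity has to be known. With a single block, the bound is $\frac{G^2}{4\mu}(\log T+\log\log T)+O(1)$, and no term depends on the dimension.

## 5. Lower bounds

We now show that the $\log\log T$ terms cannot be reduced. The reason is statistical. A learner with logarithmic regret gathers information of order $T$ about the location of the minimizer, but only of order $\log T$ about the curvature. Each of the two parameters costs the logarithm of its information. Relating cumulative loss to mutual information is a classical method (see Clarke and Barron, 1990). The additional issue here is that the learner chooses the design.

Consider the following scalar experiment. Fix $\gamma\in(0,1)$ and $\rho\in(0,\frac14]$. Draw $w$ from the density $\pi$ on $[-1,1]\times[\gamma,1]$ that is proportional to $e^{-\|w\|^2/2}$. In round $t$, a possibly randomized strategy chooses $x_t\in[-\frac14,\frac14]$ from the past observations. It then observes a sign $\sigma_t\in\{-1,1\}$ with conditional mean
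$$y_t=w_1\rho+w_2x_t\in[-\tfrac12,\tfrac12].$$
Write $Q_n=\sum_{t\le n}y_t^2$.

**Lemma 5.1.** *There is a constant $c_\gamma$, depending only on $\gamma$, such that for every strategy and all $n,\rho$ with $N:=n\rho^2\ge3$,*
$$\mathbb EQ_n\ge\log N+\log\log N-c_\gamma.$$

**Proof.** By conditioning on its randomness, we may assume that the strategy is deterministic. By enlarging $c_\gamma$, we may assume that $N$ is large. We may also assume $\mathbb EQ_n\le2\log N$, since otherwise the claim holds. Below, $c$ denotes constants that depend only on $\gamma$. Put
$$\phi_t=(\rho,x_t),\qquad J_t=I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad S=\sum_{t\le n}(x_t-\bar x_n)^2,$$
where $\bar x_n$ is the mean of $x_1,\dots,x_n$.

*Step 1: the information is large.* After $t$ rounds, the posterior density is proportional to $\pi(w)\prod_{s\le t}(1+\sigma_s\langle w,\phi_s\rangle)$. On its convex support, the Hessian of its negative logarithm is
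$$I+\sum_{s\le t}\frac{\phi_s\phi_s^\top}{(1+\sigma_s\langle w,\phi_s\rangle)^2}\succeq\frac49J_t.$$
Thus Lemma 2.3 applies with $J=\frac49J_t$. In particular, the posterior covariance is at most $\frac94J_t^{-1}$. Gaussians maximize entropy for a given covariance, so the final posterior has entropy at most $c-\frac12\log|J_n|$. Also,
$$|J_n|=(1+N)\Big(1+\sum_tx_t^2\Big)-\rho^2\Big(\sum_tx_t\Big)^2\ge N(1+S).$$
The mutual information $\mathcal I$ between $w$ and $(\sigma_1,\dots,\sigma_n)$ is the prior entropy minus the expected posterior entropy. Hence
$$2\mathcal I\ge\log N+\mathbb E\log(1+S)-c.\tag{5}$$

*Step 2: the information is bounded by the cost.* A sign with mean $y$ has entropy $\log2-\kappa(y)$, where $\kappa(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}$. For $|y|\le\frac12$,
$$y^2/2\le\kappa(y)\le y^2/2+y^4/9.$$
Let $\hat y_t=\mathbb E[y_t\mid\sigma_1,\dots,\sigma_{t-1}]$. We have $y_t^4\le8\hat y_t^4+8(y_t-\hat y_t)^4$ and $\frac89\hat y_t^4\le\kappa(\hat y_t)$. The chain rule for mutual information therefore gives
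$$\mathcal I=\sum_t\mathbb E\big[\kappa(y_t)-\kappa(\hat y_t)\big]\le\frac12\mathbb EQ_n+\sum_t\mathbb E(y_t-\hat y_t)^4.$$
Put $\omega_t=\phi_t^\top J_{t-1}^{-1}\phi_t$, so that $\omega_t\le\|\phi_t\|^2\le\frac18$. By Lemma 2.3, the conditional fourth moment of $y_t-\hat y_t$ is at most $3(\frac94\omega_t)^2\le16\omega_t^2$. Cauchy–Schwarz and the Sherman–Morrison formula give
$$\omega_t^2\le\|\phi_t\|^2\|J_{t-1}^{-1}\phi_t\|^2=\|\phi_t\|^2(1+\omega_t)\big(\operatorname{tr}J_{t-1}^{-1}-\operatorname{tr}J_t^{-1}\big).$$
Thus $\sum_t\omega_t^2\le1$ and $\mathcal I\le\frac12\mathbb EQ_n+16$. Combining this with (5),
$$\mathbb EQ_n\ge\log N+\mathbb E\log(1+S)-c.\tag{6}$$

*Step 3: the early rounds are costly.* Let $n'=\lceil n/\sqrt N\rceil$. Then $n'\le2n/\sqrt N\le n$ and $n'\rho^2\ge\sqrt N$. Put $\ell=\frac18\log N$ and $E=\{Q_{n'}\le\ell\}$.

Let $\mathbb P_0$ be the law under which $w\sim\pi$ and the signs are fair and independent of each other and of $w$. Up to round $n'$, the likelihood ratio of the true law to $\mathbb P_0$ is $\mathcal L=\prod_{t\le n'}(1+\sigma_ty_t)$. Successive conditioning gives
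$$\mathbb E_0\Big[\mathcal L^2\prod_{t\le n'}(1+y_t^2)^{-1}\Big]=1.$$
Hence $\mathbb E_0[\mathcal L^21_E]\le e^\ell$, and Cauchy–Schwarz yields $\mathbb P(E)^2\le e^\ell\,\mathbb P_0(E)$.

On $E$ we have $|w_1\rho+w_2\bar x_{n'}|\le\sqrt{\ell/n'}$. Given $w_2$ and the signs, this confines $w_1$ to an interval of length at most $2\sqrt\ell N^{-1/4}$. Under $\mathbb P_0$, the variable $w_1$ is independent of these quantities and has density at most one. Therefore
$$\mathbb P(E)^2\le2\sqrt\ell\,N^{-1/8}.$$

*Step 4: the design is spread out.* Let $\bar y$ be the mean of $y_1,\dots,y_n$. Then $\sum_{t\le n}(y_t-\bar y)^2=w_2^2S\le S$ and $n\bar y^2\le Q_n$. It follows that
$$Q_{n'}\le2S+2n'\bar y^2\le2S+4Q_n/\sqrt N.$$
By Markov's inequality, the last term exceeds $\ell/2$ with probability at most $128/\sqrt N$. Outside this event and $E$, we have $S\ge\ell/4=\frac1{32}\log N$. The excluded probability is $O(N^{-1/20})$, so
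$$\mathbb E\log(1+S)\ge\log\log N-c.$$
Inserting this into (6) completes the proof. ∎

In the next theorem the learner may be randomized, may observe $f_t(\theta_t)$ in addition to $g_t$, and may know $a$, $b$, $G$ and $T$.

**Theorem 5.1.** *Let $C$ have nonempty interior and diameter $D$. Let $0<a<b$ and $G\ge8bD$. There is a constant $c=c(C,a,b,G)$ such that the following statements hold for every learner and every $T\ge c$.*

*(i) There are $\mu\in[a,b]^d$ and a randomized adversary with $\operatorname{diag}(\mu)$-strongly convex quadratic losses and $\|g_t\|_\infty\le G$ such that*
$$\mathbb ER(T)\ge\sum_{i=1}^d\frac{G^2}{4\mu_i}\big(\log T+\log\log T\big)-c.$$

*(ii) There are $\mu\in[a,b]^d$ and such an adversary, satisfying in addition $\|g_t\|^2\le G^2+4b^2D^2$, for which*
$$\mathbb E\Big[R(T)-\frac14L_T(\operatorname{diag}(\mu))\Big]\ge\sum_{i=1}^d\frac{G^2}{4\mu_i}\log\log T-c.$$

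**Proof.** Translate $C$ so that $0$ is an interior point. Fix $\rho_0\in(0,\frac14]$ such that the centered cube of half-width $G\rho_0/(2a)$ lies in $C$, and put $\gamma=a/b$. Each coordinate $i$ receives a scale $\rho_i\le\rho_0$ and a parameter $w^{(i)}\in[-1,1]\times[\gamma,1]$. Define
$$\mu_i=bw_2^{(i)},\qquad u_i=-\frac{G\rho_iw_1^{(i)}}{2\mu_i},\qquad M=\operatorname{diag}(\mu).$$
Then $\mu\in[a,b]^d$ and $u\in C$. The adversary generates a vector $g_t$ and plays
$$f_t(\theta)=\langle g_t,\theta-\theta_t\rangle+\|\theta-\theta_t\|_M^2.$$
The observed loss value is always zero, and
$$R(T)\ge\sum_{t,i}r_{t,i},\qquad r_{t,i}=g_{t,i}(\theta_{t,i}-u_i)-\mu_i(\theta_{t,i}-u_i)^2.$$

We call coordinate $i$ *active* in round $t$ if $g_{t,i}$ is $G$ times a freshly drawn sign with mean
$$y_{t,i}=\frac{2\mu_i}G(\theta_{t,i}-u_i)=w_1^{(i)}\rho_i+w_2^{(i)}\frac{2b\theta_{t,i}}G.$$
Since $|2b\theta_{t,i}/G|\le\frac14$, this is a round of the scalar experiment. The conditional expectation of $r_{t,i}$ in such a round is $\frac{G^2}{4\mu_i}y_{t,i}^2$.

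In both constructions below, coordinate $i$ is active during $n_i$ consecutive rounds, and $N=n_i\rho_i^2$ does not depend on $i$. Until these rounds end, $w^{(i)}$ influences the feedback only through their signs. Once the other parameters are fixed, the learner together with the other coordinates is therefore a randomized strategy in the sense of Lemma 5.1.

Let $X_i$ be the expectation, given all parameters, of the sum of $y_{t,i}^2$ over the active rounds of coordinate $i$. Put $\lambda=\log N+\log\log N-c_\gamma$. Lemma 5.1 gives $\int(X_i-\lambda)\,\pi(dw^{(i)})\ge0$ for every value of the other parameters. Consequently,
$$\int\Big(\prod_j\mu_j\Big)\sum_i\frac{X_i-\lambda}{\mu_i}\,d\pi^{\otimes d}\ge0.$$
We can thus fix the parameters so that
$$\sum_i\frac{G^2}{4\mu_i}X_i\ge\lambda\sum_i\frac{G^2}{4\mu_i}.\tag{7}$$

For (i), let all coordinates be active in all rounds, with $\rho_i=\rho_0$. Then $N=T\rho_0^2$, and (7) proves the claim.

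For (ii), we activate the coordinates one after another. Let $k=\lfloor T^{1/d}\rfloor$ and $\rho_i=\rho_0k^{-(i-1)/2}$. Coordinate $i$ is active for $k^{i-1}<t\le k^i$, so $N=\rho_0^2(k-1)$. In the other rounds, set
$$g_{t,i}=\begin{cases}2b\,\theta_{t,i},&t\le k^{i-1},\\2\mu_i(\theta_{t,i}-u_i),&t>k^i.\end{cases}$$
The first rule does not involve $w^{(i)}$, as required.

Every vector whose $i$-th entry is either $0$ or $u_i$ belongs to $C$. The inactive coordinates of $g_t$ therefore have joint norm at most $2bD\le G$. At most one coordinate is active, so both gradient bounds hold.

Now put $e_{t,i}=r_{t,i}-g_{t,i}^2/(4\mu_it)$, so that $R(T)-\frac14L_T(M)\ge\sum_{t,i}e_{t,i}$. We treat the three periods separately.

- After the active period, $e_{t,i}=\mu_i(\theta_{t,i}-u_i)^2(1-1/t)\ge0$.
- Before it, $a\le\mu_i\le b$ gives $e_{t,i}\ge b\theta_{t,i}^2\big(1-\frac b{at}\big)-bu_i^2$. The first term can be negative only for $t<b/a$, and $k^{i-1}u_i^2\le G^2\rho_0^2/(4a^2)$. These rounds contribute at least $-b^3D^2/a^2-bG^2\rho_0^2/(4a^2)$ in total.
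- During it, the sum of $1/t$ is at most $\log k$. The expected contribution is thus at least $\frac{G^2}{4\mu_i}(X_i-\log k)$.

Since $\lambda-\log k\ge\log\log T-O(1)$, inequality (7) proves (ii). ∎

**Corollary 5.1.** *Let $C$ have nonempty interior.*

*(i) For $a,b,G$ as in Theorem 5.1,*
$$\inf_{\text{learner}}\ \sup_{\mu\in[a,b]^d}\ \sup_{\text{adversary}}\Big\{\mathbb ER(T)-\sum_i\frac{G^2}{4\mu_i}(\log T+\log\log T)\Big\}$$
*stays bounded above and below as $T\to\infty$. Here the adversary uses $\operatorname{diag}(\mu)$-strongly convex losses with $\|g_t\|_\infty\le G$.*

*(ii) For no $\eta>0$ can a learner guarantee, under A1 and A2,*
$$\mathbb E\Big[R(T)-\frac14L_T(M)\Big]\le(1-\eta)\frac{d\Gamma}4\log\log T+O(1)$$
*with a remainder that, like $c_0$ in Corollary 3.1, is bounded on compact sets of pairs $(M,\Gamma)$.*

**Proof.** Part (i) combines Theorem 4.1, for blocks of size one, with Theorem 5.1(i).

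For (ii), the adversary of Theorem 5.1(ii) satisfies A2 with $\Gamma=(G^2+4b^2D^2)/a$. Its coefficient of $\log\log T$ is at least
$$\frac{dG^2}{4b}=\frac{d\Gamma}4\cdot\frac ab\cdot\frac{G^2}{G^2+4b^2D^2}.$$
Choose $b/a$ close enough to one and $G$ large enough that the product of the last two factors exceeds $1-\eta$. Then let $T\to\infty$. ∎

The lower bound uses only diagonal matrices, whereas SC-Full handles all matrices. Measured in $\Gamma$ against the benchmark (1), unknown eigenvectors therefore add nothing to the asymptotic price of unknown eigenvalues.

## 6. Conclusion

The leading regret term of optimally preconditioned gradient descent can be attained without knowing the curvature matrix or the size of the gradients. The asymptotic price is exactly $\frac{d\Gamma}4\log\log T$. In the diagonal setting of SC-Adagrad, the upper and lower bounds differ by a term that is bounded in $T$.

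The lower bounds concern fixed $d$ and large $T$, and we do not claim that the additive constants have the best dependence on $d$ and $M$. For merely convex losses, Lemma 3.1 and the proof of Theorem 4.1 give $O(\sqrt{T\log T})$ regret in fixed dimension, rather than the $O(\sqrt T)$ of universal methods. It also remains open whether the guarantee of SC-Full can be obtained without computing matrix square roots in every round.
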